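# RECORDING LENGTH SHAPES LEARNING AND POOLED COVARIANCE NEAR AND BEYOND INSTABILITY IN LINEAR GINIBRE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent network is usually seen through one recording, which near instability mixes slowly or not at all. We study the linear network $dx=(-x+Jx)\,dt+dB$, where $J$ is a real or complex Ginibre matrix of width $N$ and known gain $g$. The full state is observed continuously from rest for a time $L=\ell N$. For every $g>0$ and $\ell>0$, the smallest achievable normalized mean-squared error for $J$ converges to $(1+b)/(1+g^2\ell/2)$. Here $b=0$ for $g\le1$. For $g>1$, where the trajectory explodes, $b$ is the first moment of a constrained equilibrium measure on the unstable spectrum, and the learning curve has a transition at an explicit length $\ell_c(g)$. Prediction outlasts stability: at $g=1+\theta N^{-2/5}$ with $\theta\ge0$, the time-averaged optimal drift error per neuron converges in probability to its critical value plus $\frac{16\sqrt2}{15\pi}\theta^{5/2}$. For $g<1$ we also obtain the log-determinant of the stationary covariance in closed form.

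For complex networks, we then find the sample spectrum of sliding pooled features from one recording. Let $\varepsilon=1-g^2$. We take width to infinity first, followed by the intermediate window $T\sqrt\varepsilon\to\infty$, $T\varepsilon\to0$, with $L/(N\varepsilon)$ fixed. The variance-weighted spectrum converges to the product of a filter gain and an independent Marchenko–Pastur variable of rate $1+2N\varepsilon/L$. The known population law is the infinite-recording endpoint.

## 1 INTRODUCTION

Population covariances describe what an observer would see after recording forever. An experimenter has one finite trajectory. Its samples are dependent, and the matrix to be learned also sets their covariance. We ask how much such a trajectory reveals, and how the answer changes when the network loses stability.

Near-critical population spectra are now well understood. Hu & Sompolinsky (2022) treat long windows, and Feng (2026) and Zavatone-Veth (2026) treat equal-time covariances. Anonymous (2026), our starting point, proves that pooling in the window

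$$T\sqrt\varepsilon\to\infty,\qquad T\varepsilon\to0\tag{1}$$

produces an aspect-one Marchenko–Pastur variable multiplied by a filter gain. The learning results of that paper use independent windows and a stable network. It leaves a single contiguous training trajectory open.

This paper has four results.

1. We find the Bayes-optimal connectivity error at every gain, including critical and explosive gains, for real and complex Ginibre networks with $L=\ell N$. Beyond instability we locate a transition in $\ell$.
2. For $g<1$, we show that recording acts on the optimal drift error as a change of gain, $g^{-2}\mapsto g^{-2}+\ell/2$. This also gives the stationary entropy.
3. For complex networks in the ordered limit (1), we prove the single-trajectory pooling law and compute the Bayes risk of a pooled readout with an isotropic teacher.
4. We compute the time-averaged drift error in a joint limit of gain and width. It stays finite up to $g-1$ of order $N^{-2/5}$, far outside the stability window.

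## 2 SINGLE-TRAJECTORY RECURRENT INFERENCE

Let $G$ be a real or complex $N\times N$ Ginibre matrix with entry variance $1/N$. Let $B$ be an independent Brownian motion over the same field, with $\mathbb E[dB\,dB^*]=I\,dt$. We observe

$$dx_t=-Ax_t\,dt+dB_t,\qquad A=1-J,\qquad J=gG,\qquad x_0=0,\tag{2}$$

for $0\le t\le L=\ell N$. Write $\mathcal F_t$ for the observations up to time $t$, and put $\tau=N^{-1}\operatorname{tr}$ and $\gamma=g^2/N$. Define

$$S_t=\int_0^t x_ux_u^*\,du,\qquad P_t=(1+\gamma S_t)^{-1},\qquad \widehat J_t=\gamma\Big[\int_0^t(dx_u+x_u\,du)\,x_u^*\Big]P_t .$$

The ridge estimator $\widehat J_t$ is the posterior mean of $J$. It therefore minimizes both the connectivity error and the drift error per neuron,

$$\mathcal M_N(\ell)=\frac{\mathbb E\|J-\widehat J_L\|_F^2}{\mathbb E\|J\|_F^2},\qquad \beta_t=\frac1N\,\mathbb E\big[\|(J-\widehat J_t)x_t\|^2\,\big|\,\mathcal F_t\big].$$

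The cumulative drift error is $\mathcal D_L=\int_0^L\beta_t\,dt$. By the theorem of Duncan (1970), the mutual information between $J$ and the recording is $N\,\mathbb E\mathcal D_L$ in the complex case and half of this in the real case.

**Proposition 1** (Exact sum rule). *For all $N,g,\ell$, one has $\mathcal M_N=\mathbb E\tau(P_L)$, $\beta_t=\gamma x_t^*P_tx_t$, $\mathcal D_L=\log\det(1+\gamma S_L)$, and*

$$\mathcal M_N(\ell)=\frac{1+\mathbb E\beta_L/(2N)}{1+g^2\ell/2}.\tag{3}$$

In particular, no estimator has error below $(1+g^2\ell/2)^{-1}$, at any width and whatever pooling it uses.

When $A$ is stable, put $\zeta_\omega=1+i\omega$, $R_\omega=(\zeta_\omega-J)^{-1}$ and $Q_\omega=R_\omega R_\omega^*$. A pooling kernel is a real $h\in L^1\cap L^2$ with $\|h\|_2=1$, and its power is $\psi_h=|\widehat h|^2$. The stationary equal-time and pooled covariances are

$$\Sigma=\int Q_\omega\frac{d\omega}{2\pi},\qquad C_{T,h}=\int T\psi_h(T\omega)\,Q_\omega\frac{d\omega}{2\pi}.$$

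## 3 A LEARNING LAW AT EVERY GAIN

The eigenvalues of $-A$ fill the disc $|\lambda+1|\le g$ with density $1/(\pi g^2)$. Let $\mu_+$ be the restriction of this measure to the unstable cap $\Omega=\{|\lambda+1|\le g,\ \Re\lambda>0\}$. Using the Green kernel of the right half-plane, define

$$\mathcal K(\lambda,\lambda')=\log\Big|\frac{\lambda+\overline{\lambda'}}{\lambda-\lambda'}\Big|,\qquad F(g,\ell)=\max_{0\le\sigma\le\mu_+}\Big\{2\ell\int\Re\lambda\,d\sigma-\iint\mathcal K\,d\sigma\,d\sigma\Big\}.\tag{4}$$

The maximizing measure $\sigma_\ell$ is unique. Set $b(g,\ell)=\int\Re\lambda\,d\sigma_\ell$, so that $b=0$ for $g\le1$.

**Theorem 1** (Single-trajectory learning law). *Let $G$ be real or complex, let the gain be $g_N\to g\in(0,\infty)$, and fix $\ell>0$. Then $\mathcal D_L/N^2\to F(g,\ell)$ in $L^1$, $\mathbb E\beta_L/N\to2b(g,\ell)$, and*

$$\mathcal M_N(\ell)\longrightarrow\frac{1+b(g,\ell)}{1+g^2\ell/2}.\tag{5}$$

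The theorem involves no conditioning on stability. In Eq. (4), the first term rewards modes that grow quickly. The second penalizes modes whose time courses are hard to tell apart.

**Proposition 2** (Saturation transition). *For $g>1$, let $m_+=\pi^{-1}\big[\arccos(1/g)-\sqrt{g^2-1}/g^2\big]$ be the mass of $\mu_+$, and put*

$$\ell_c(g)=1-g^{-2}-2m_+,\qquad b_\infty(g)=\frac{2(g^2-1)^{3/2}}{3\pi g^2}-m_+ .\tag{6}$$

*If $\ell\ge\ell_c$, then $\sigma_\ell=\mu_+$ and $b=b_\infty$. If $0<\ell<\ell_c$, then $0<b<b_\infty$. In particular, the limit (5) is not analytic at $\ell_c$.*

For example, $\ell_c(2)\approx0.359$ and $b_\infty(2)\approx0.080$. Although the state becomes exponentially large, the connectivity error decays only as $1/\ell$.

**What a stable network reveals.** For $g\le1$ the drift error is invisible on the scale of Theorem 1. To describe it, define

$$g_\ell^2=\frac{g^2}{1+g^2\ell/2},\qquad \kappa_\ell=\sqrt{1-g_\ell^2},$$

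$$\Phi(g,\ell)=\int_0^\ell(1-\kappa_u)\,du=\Big[\frac2{1+\kappa}+\log\frac{1+\kappa}{1-\kappa}\Big]_{\kappa=\kappa_0}^{\kappa=\kappa_\ell}.\tag{7}$$

**Theorem 2** (Recording lowers the gain). *Let $G$ be real or complex, and fix $g<1$ and $\ell>0$. Then $\beta_L\to1-\kappa_\ell$ and $\mathcal D_L/N\to\Phi(g,\ell)$ in $L^1$. For each fixed $T$ and $h$, the error on fresh pooled features satisfies, in probability,*

$$\tau\big[(J-\widehat J_L)\,C_{T,h}\,(J-\widehat J_L)^*\big]\longrightarrow\int T\psi_h(T\omega)\,\frac{g_\ell^2}{1-g_\ell^2+\omega^2}\,\frac{d\omega}{2\pi}.\tag{8}$$

The right side is the variance of the pooled recurrent input in a network of gain $g_\ell$.

**Corollary 1** (Stationary entropy). *For real or complex $G$ and fixed $g<1$, with $\varepsilon=1-g^2$, in probability,*

$$\frac1N\log\det(2\Sigma)\longrightarrow2\log\frac2{1+\sqrt\varepsilon}-\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}.\tag{9}$$

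This formula holds although the known equations for the spectrum of $\Sigma$ form an infinite hierarchy (Zavatone-Veth, 2026).

## 4 A SINGLE-TRAJECTORY POOLING LAW

Slide the kernel along the recording:

$$z_t=\int_0^LT^{-1/2}h\big((t-u)/T\big)\,x_u\,du,\qquad \widehat C=\frac1L\int_0^Lz_tz_t^*\,dt .$$

For the eigenvalues $\widehat\lambda_i$ of $\widehat C$, let $\widehat\rho$ put mass $\widehat\lambda_i/\operatorname{tr}\widehat C$ at $\varepsilon^2\widehat\lambda_i/T$. Following Anonymous (2026), let $W_h=\psi_h(U)$, where $U$ has density $\psi_h/(2\pi)$. Independently, let $M_r$ be Marchenko–Pastur of rate $r\ge1$, with density $\sqrt{[4y-(y+1-r)^2]_+}/(2\pi y)$.

**Theorem 3** (Pooling law for one recording). *Let $G$ be complex. Fix a pooling kernel $h$ and $\alpha>0$, and set $L=\alpha\varepsilon N$. Take $N\to\infty$ first, and then $\varepsilon\downarrow0$ and $T\to\infty$ subject to (1). Then $\widehat\rho$ converges weakly in probability to the law of*

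$$Y_{h,\alpha}=\frac{M_r}{2}\,W_h,\qquad r=1+\frac2\alpha=1+\frac{2N\varepsilon}{L}.\tag{10}$$

*With $q(s)=\sqrt{(1+s/\alpha)^2+2s}-1-s/\alpha$, one also has, in probability for every $s>0$,*

$$\frac{\operatorname{tr}\big[C_{T,h}\,(1+s\varepsilon^2\widehat C/T)^{-1}\big]}{\operatorname{tr}C_{T,h}}\longrightarrow\mathbb E\,\frac1{1+q(sW_h)/2}.\tag{11}$$

A finite recording thus changes only the Marchenko–Pastur parameter. The length needed to approach the population law is a large multiple of $N\varepsilon$. This scale depends on neither $h$ nor $T$, and it shrinks as the network nears instability.

**What a pooled readout sees.** Draw an independent teacher $\phi\sim\mathcal{CN}(0,I/N)$. Observe $z_t^*\phi$ along the recording in white noise of intensity $\alpha T/(s\varepsilon)$. The posterior covariance of $\phi$ is $N^{-1}(1+s\varepsilon^2\widehat C/T)^{-1}$, so Eq. (11) is the normalized Bayes risk on a fresh window.

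The inverse of $q$ is

$$s=\frac{q(1+q/2)}{1-q/\alpha},\qquad 0\le q<\alpha,\tag{12}$$

which is convex and increasing. Hence $1/(1+q/2)$ is convex in $s$. Matching participation dimensions fixes $\mathbb EW_h$. By Jensen's inequality, the infimum of the risk over matched kernels is then given by a flat passband, for every $\alpha$ and $s$. As the label noise vanishes, every kernel approaches the same floor $(1+\alpha/2)^{-1}$.

## 5 PROOF STRATEGY

Itô's formula shows that the fitted drift solves a Lyapunov equation up to a term of rank one. Its trace gives Eq. (3), which reduces Theorem 1 to the growth of $\log\det(1+\gamma S_L)$. On the scale $N^2$, eigenvector non-orthogonality is negligible and the determinant becomes a sum of Cauchy determinants. The largest of them gives Eq. (4). Constrained equilibrium problems play a similar role for Krylov methods (Kuijlaars, 2000). For stable networks, the same Lyapunov equation gives the power spectrum of the unlearned input, and Theorem 2 becomes a scalar filtering problem.

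For Theorem 3, a known deterministic equivalent replaces the finite recording by an effective pooling kernel. We prescribe the leverage of each frequency and solve for that kernel, in the spirit of the rescaling of Forster (2002). One integration by parts then gives a local quadratic equation, with no enumeration of pairings.

## 6 EXACT BOUNDARY CHECKS

Expanding $\tau\log(2\Sigma)$ directly with the circular Wick rule gives $g^2/4+g^4/16+O(g^6)$. Equation (9) has the same two coefficients.

Equation (10) gives $\mathbb EY_{h,\alpha}=(\tfrac12+\tfrac1\alpha)\,\mathbb EW_h$. The first term is the population second moment of Anonymous (2026). The second is the Gaussian sampling term $\ell^{-1}\int[T\psi_h(T\omega)\tau(Q_\omega)]^2d\omega/(2\pi)$, multiplied by $\varepsilon^3/T$.

Finally, divide the right side of Eq. (8) by its value at $\ell=0$, and set $\ell=\alpha\varepsilon$. In the window (1), the ratio tends to $(1+\alpha/2)^{-1}$. This is the floor of Eq. (11), reached by an independent argument.

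## 7 FINITE-WIDTH PREDICTION BEYOND THE STABILITY EDGE

Stationarity is lost when $|g-1|$ is of order $\sqrt{\log N/N}$ (see Anonymous, 2026, Proposition 2). The time-averaged drift error changes only on a much wider scale.

**Theorem 4** (The $N^{-2/5}$ window). *Let $G$ be real or complex and fix $\ell>0$. Suppose that $g_N\to1$ and $N^{2/5}(g_N-1)_+\to\theta\in[0,\infty)$. Then, in probability,*

$$\frac1L\int_0^L\beta_t\,dt\longrightarrow\frac{\Phi(1,\ell)}\ell+\frac{16\sqrt2}{15\pi}\,\theta^{5/2}.\tag{13}$$

The case $\theta=0$ contains the exact critical point and the whole stability window. For $\theta>0$ the network has order $N^{2/5}$ unstable modes, yet the error per neuron is finite. The last term is twice the sum of their growth rates, a quantity familiar from the sensitivity integral of control theory (Freudenberg & Looze, 1985).

**Relation to prior learning laws.** System identification provides error bounds for stable, marginal and explosive systems (Simchowitz et al., 2018; Faradonbeh et al., 2018; Sarkar & Rakhlin, 2019), with recent refinements by Zhou & Tu (2026). Those bounds do not give the limiting optimal risk when time is proportional to dimension. Exact proportional limits are known for regression on temporally dependent covariates (Moniri & Hassani, 2024; Tieplova et al., 2025; Lahiry & Tieplova, 2026). Closest in spirit are the replica learning curves of Bachschmid-Romano & Opper (2015) for stationary kinetic Ising networks. For spectra, Hu & Sompolinsky (2022) and Anonymous (2026) treat independent samples, and Zhao et al. (2026) compute finite-time corrections to participation dimension. We know of no earlier version of Eq. (10), of the explosive phase of Eq. (5), or of Eq. (13).

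**Discussion and limitations.** The limiting connectivity error is finite on both sides of instability, whereas the drift error grows from order one to order $N$. All results assume linear dynamics, Gaussian weights, a known gain, and exact continuous observation of every neuron. Theorem 3 is an ordered limit for complex weights. Theorem 4 concerns the time average of the drift error and not its value at a single time. For $g>1$ and $\ell<\ell_c$, we have only the variational description of $b$.

## A PROOFS FOR THE LEARNING LAW

Below, "whp" means with probability tending to one, and $\|Z\|_2^2=\tau(Z^*Z)$. Constants do not depend on $N$. We import three facts, each valid for real and complex Ginibre matrices.

**(I1)** For fixed $j$, $\|G^j\|\le j+1+o_P(1)$ (Bai & Yin, 1986; Haagerup & Thorbjørnsen, 2005). Normalized traces of words in $G$, $G^*$ and independent bounded matrices are given, up to $o_P(1)$, by the noncrossing pairings of $G$ with $G^*$ (Mingo & Speicher, 2017).

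**(I2)** Whp the eigenvalues of $G$ are $N^{-C}$-separated, and $G$ has an eigenvector matrix $V$ with $\|V^{\pm1}\|\le N^C$ (Banks et al., 2020, Theorems 1.6 and 1.7; the complex versions are quoted there as Theorems 1.9 and 1.12).

**(I3)** Whp the spectral radius of $G$ is at most $1+N^{-0.45}$. Also whp, uniformly over the squares $\square$ of the grid of mesh $N^{-0.45}$, the number of eigenvalues in $\square$ is $N\operatorname{area}(\square\cap\mathbb D)/\pi+o(N^{0.1})$, where $\mathbb D$ is the unit disc. These follow from the spectral radius theorem and local circular law of Alt et al. (2021), the latter applied to smooth upper and lower approximations of each square.

### A.1 THE POSTERIOR AND THE SUM RULE

By Girsanov's theorem, the log-likelihood of $J$ in the complex case is

$$2\Re\int\langle Jx,\,dx+x\,du\rangle-\int\|Jx\|^2du .$$

The log-prior is $-\|J\|_F^2/\gamma$. In the real case both are halved. Completing the square gives

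$$J=\widehat J_t+gG'P_t^{1/2},\tag{14}$$

with $G'$ Ginibre and independent of $\mathcal F_t$. The formulas for $\mathcal M_N$ and $\beta_t$ follow. Differentiating $\log\det(1+\gamma S_t)$ gives the formula for $\mathcal D_L$.

Write $P=P_L$, $\widehat A=1-\widehat J_L$ and $a=1+g^2\ell/2$. Then $\widehat AP^{-1}=1-\gamma\int_0^Ldx\,x^*$. Itô's formula gives $\int(dx\,x^*+x\,dx^*)=x_Lx_L^*-LI$, so

$$\widehat AP^{-1}+P^{-1}\widehat A^*=2aI-\gamma x_Lx_L^*.\tag{15}$$

Multiply by $P$ and take the trace:

$$\beta_L=2a\operatorname{tr}P-2\Re\operatorname{tr}\widehat A.\tag{16}$$

Since $\mathbb E\widehat A=\mathbb EA=I$, taking expectations proves Eq. (3). □

### A.2 REDUCTION TO CAUCHY DETERMINANTS

Let $\lambda_i$ be the eigenvalues of $-A$. Put $\mathcal I=\{i:\Re\lambda_i>0\}$ and $k=|\mathcal I|$. Let $s_1\ge\dots\ge s_N$ be the eigenvalues of $\gamma S_L$.

**Lemma 1.** *If $g_N\to g>0$, then whp $s_j\le N^C$ for $j>k$, and*

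$$\sum_{j\le k}\log(1+s_j)=\max_{I\subset\mathcal I}\Big\{2L\sum_{i\in I}\Re\lambda_i-\sum_{i\ne j\in I}\mathcal K(\lambda_i,\lambda_j)\Big\}+O(k\log N).\tag{17}$$

*Proof.* The variable $\Re\tau(J)$ is Gaussian with density $O(N)$, and it is independent of $J-\tau(J)I$. Conditioning on the latter and taking a union bound gives $\min_i|\Re\lambda_i|\ge N^{-3}$ whp. Condition on a $J$ satisfying this, (I2) and (I3).

Put $\widetilde B=V^{-1}B$. The $i$th coordinate of $V^{-1}x_t$ is $\int_0^te^{\lambda_i(t-u)}d\widetilde B_i$. For $i\notin\mathcal I$ its variance is at most $N^C$. For $i\in\mathcal I$ it equals

$$v_ie^{\lambda_it}-\int_t^\infty e^{\lambda_i(t-u)}d\widetilde B_i,\qquad v_i=\int_0^\infty e^{-\lambda_iu}d\widetilde B_i,$$

and the second term has variance at most $N^C$. Each $v_i$ is Gaussian with variance in $[N^{-C},N^C]$. After increasing $C$, all $|v_i|^{\pm1}\le N^C$ whp.

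Regard a path as an operator from $L^2(-\infty,L]$ to $\mathbb C^N$. Let $X$ be the path $x$, extended by zero to negative times, so that $XX^*=S_L$. Let $E$ be the path $(e^{\lambda_it}\mathbf 1_{i\in\mathcal I})_i$, which has rank $k$. Its restriction to $t<0$ has norm at most $N^C$. Therefore, whp,

$$\|X-V\operatorname{diag}(v)E\|\le N^C.$$

By the singular value inequalities for sums and products, $\log(1+s_j)$ is within $O(\log N)$ of the logarithm of the $j$th eigenvalue of $1+EE^*$. This proves the first claim, and it reduces the second to $\log\det(1+EE^*)$.

For $i,j\in\mathcal I$, we have $(EE^*)_{ij}=e^{(\lambda_i+\bar\lambda_j)L}/(\lambda_i+\bar\lambda_j)$. Expansion in principal minors and Cauchy's determinant formula give

$$\det(1+EE^*)=\sum_{I\subset\mathcal I}\ \prod_{i\in I}\frac{e^{2L\Re\lambda_i}}{2\Re\lambda_i}\ \prod_{i\ne j\in I}e^{-\mathcal K(\lambda_i,\lambda_j)}.$$

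There are $2^k$ positive terms, and $|\log(2\Re\lambda_i)|=O(\log N)$. This proves Eq. (17). □

### A.3 PROOF OF THEOREM 1

**The continuum limit.** For $\eta>0$, define $\mathcal K_\eta$ by replacing each of $|\lambda+\overline{\lambda'}|$ and $|\lambda-\lambda'|$ with its maximum with $\eta$. This kernel is continuous on the closed right half-plane, where

$$0\le\mathcal K-\mathcal K_\eta\le\log_+(\eta/|\lambda-\lambda'|).$$

Use (I2) for eigenvalues in neighboring grid squares and (I3) for all counts. Whp, for every $i$,

$$\sum_{j\ne i}\log_+(\eta/|\lambda_i-\lambda_j|)\le CN^{0.1}\log N+CN\eta^2 .$$

Replacing $\mathcal K$ by $\mathcal K_\eta$ therefore changes $N^{-2}$ times the maximum in Eq. (17) by $O(\eta^2)+o(1)$. It changes the objective in Eq. (4) by $O(\eta^2)$, uniformly in $\sigma$.

By (I3), $N^{-1}\sum_{i\in\mathcal I}\delta_{\lambda_i}\to\mu_+$. Every weak limit of measures $N^{-1}\sum_{i\in I}\delta_{\lambda_i}$ is thus dominated by $\mu_+$. Conversely, every $\sigma\le\mu_+$ is such a limit: select the appropriate fraction of the eigenvalues in each cell of a fine partition. The truncated objective is weakly continuous, so the truncated maxima converge. Letting $\eta\downarrow0$ and using Lemma 1 gives $\mathcal D_L/N^2\to F$ in probability.

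Gronwall's inequality gives $\|x_t\|\le e^{\|A\|L}\sup_{u\le L}\|B_u\|$. Also $\mathcal D_L\le N\log(1+\gamma\operatorname{tr}S_L)$. Hence $\mathcal D_L/N^2$ is bounded in $L^2$, and the convergence holds in $L^1$.

**Differentiation.** The objective in Eq. (4) is a uniform limit of weakly continuous functions on a compact convex set. The Green energy of a signed measure is half the logarithmic energy of its odd extension across the imaginary axis. That extension has total mass zero, so its energy is positive unless it vanishes. The objective is therefore strictly concave. It follows that $\sigma_\ell$ is unique and continuous in $\ell$, and that $\partial_\ell F=2b$.

By Eq. (3), for $0<\ell_1<\ell_2$,

$$\int_{\ell_1}^{\ell_2}\big[(2+g_N^2u)\mathcal M_N(u)-2\big]du=\frac{\mathbb E\mathcal D_{\ell_2N}-\mathbb E\mathcal D_{\ell_1N}}{N^2}\longrightarrow\int_{\ell_1}^{\ell_2}2b(g,u)\,du .$$

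The function $\mathcal M_N$ is nonincreasing because $P_t$ is. Apply the display to $[\ell-\eta,\ell]$ and $[\ell,\ell+\eta]$, and let $\eta\downarrow0$. This proves Eq. (5). Equation (3) then gives the limit of $\mathbb E\beta_L/N$. □

### A.4 PROOF OF PROPOSITION 2

Let $\mathcal U(\lambda)=\int\mathcal K(\lambda,\lambda')\,d\mu_+(\lambda')$. By concavity, $\mu_+$ is the maximizer exactly when $\mathcal U(\lambda)\le\ell\,\Re\lambda$ on $\Omega$. We compute $\sup_\Omega\mathcal U/\Re\lambda$.

For fixed real parts, $\mathcal K$ is a symmetric decreasing function of the difference of the imaginary parts. The vertical sections of $\Omega$ are symmetric intervals. Hence

$$\mathcal U(x+iy)\le\mathcal U(x)=\int_{-x}^xH(u)\,du,\qquad H(u)=\int\Re\frac1{\lambda-u}\,d\mu_+(\lambda).$$

We claim that $H(u)\le H(0)$ for all real $u$.

- For $u\ge0$, discard the region $\Re\lambda<u$, where the integrand is negative. The rest of $\Omega$, translated by $-u$, lies in $\Omega$.
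- For $u<0$, polar coordinates about $u$ give $H(u)=(\pi g^2)^{-1}\int_{-\pi/2}^{\pi/2}r_u(\vartheta)\cos\vartheta\,d\vartheta$. Here $r_u(\vartheta)$ is the length of the chord cut from $\Omega$ by the ray at angle $\vartheta$. Translate this chord vertically so that it starts at $0$. Every point moves toward the real axis, so the chord stays in $\Omega$ and $r_u\le r_0$.

Since $H$ is continuous, the supremum is $2H(0)$. Inserting $r_0(\vartheta)=\sqrt{g^2-\sin^2\vartheta}-\cos\vartheta$ gives

$$2H(0)=\frac2{\pi g^2}\Big[\sqrt{g^2-1}+g^2\arcsin\frac1g-\frac\pi2\Big]=\ell_c .$$

Direct integration gives $\int\Re\lambda\,d\mu_+=b_\infty$. For $\ell<\ell_c$ we have $\sigma_\ell\ne\mu_+$, so $b<b_\infty$. A small multiple of $\mu_+$ makes the objective positive, so $b>0$. □

## B PROOFS FOR STABLE NETWORKS

Fix $g<1$. Apply (I1) with a $j$ such that $g^j(j+1)<1$, followed by Gaussian concentration. With probability $1-e^{-cN}$, one has $\|J^n\|\le C\varrho^n$ for all $n$, for some $\varrho<1$. On this *good event*, $\|e^{-At}\|\le Ce^{-ct}$ and $\|R_\omega\|\le C/|\zeta_\omega|$. In particular, at any given time, $\|x_t\|^2\le CN$ whp.

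### B.1 THE SPECTRUM OF THE UNLEARNED INPUT

Write $\widehat J=\widehat J_L$ and $\Delta=J-\widehat J=gG'P^{1/2}$.

**Lemma 2.** *If $L/N\to\ell$, then for each $\omega$ both $g^2\tau(PQ_\omega)$ and $\|\Delta R_\omega\|_2^2$ converge in probability to $g_\ell^2/(\kappa_\ell^2+\omega^2)$.*

*Proof.* All moments of $\|\widehat J\|\le\mathbb E[\|J\|\mid\mathcal F_L]$ are bounded. In the complex case, circular symmetry of $G'$ gives $\mathbb E[J^j\mid\mathcal F_L]=\widehat J^j$. In the real case, put $J_u=\widehat J+\sqrt u\,\Delta$. Gaussian interpolation gives

$$\frac d{du}\mathbb E[J_u^j\mid\mathcal F_L]=\gamma\sum_{j_1+j_2+j_3=j-2}\mathbb E\big[J_u^{j_1}(J_u^{j_2})^\top PJ_u^{j_3}\,\big|\,\mathcal F_L\big],$$

so the same identity holds up to $O_P(1/N)$ in operator norm.

By (I1) and uniform integrability, $\|\widehat J^j\|\le g^j(j+1)+o_P(1)$ and $\tau(\widehat J^j)=o_P(1)$ for fixed $j\ge1$. Thus the powers of $\widehat J$ also decay geometrically whp. The resolvent $\widehat R=(\zeta_\omega-\widehat J)^{-1}$ is then bounded, and $\tau(\widehat R)\to1/\zeta_\omega$.

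Equation (15) is unchanged if $\widehat A$ is replaced by $\widehat A+i\omega=\widehat R^{-1}$. Multiply it by $\widehat R$ on the left and by $\widehat R^*P$ on the right, and take traces:

$$2\Re\tau(\widehat R)=2a\|P^{1/2}\widehat R\|_2^2-\frac\gamma N\|P^{1/2}\widehat Rx_L\|^2 .$$

The last term is $O_P(1/N)$. Hence $\widehat d:=\|P^{1/2}\widehat R\|_2^2\to1/[a(1+\omega^2)]$.

Let $Z$ be a bounded $\mathcal F_L$-measurable matrix. Let $\Pi$ be a polynomial in $G'$, without $G'^*$, whose coefficients are such matrices. A word of the form $G'^*\cdots G'^*G'\cdots G'$ admits only the nested noncrossing pairing. So (I1) gives

$$\tau(ZG'\Pi)=o_P(1),\qquad\|ZG'\Pi\|_2^2=\|Z\|_2^2\,\|\Pi\|_2^2+o_P(1).\tag{18}$$

Truncating the Neumann series of $R_\omega$ in $J$ extends this to $\Pi=P^{1/2}R_\omega$. The resolvent identity reads

$$P^{1/2}R_\omega=P^{1/2}\widehat R+g\,P^{1/2}\widehat R\,G'\,P^{1/2}R_\omega .$$

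Therefore $d=\tau(PQ_\omega)$ satisfies $d=\widehat d+g^2\widehat d\,d+o_P(1)$. Solving for $d$ gives the first limit. Equation (18) with $Z=I$ gives the second. □

Equation (8) follows by dominated convergence on the good event.

### B.2 THE DRIFT ERROR

Fix a lag $K$, and write $\kappa=\kappa_\ell$. For $0\le u\le K$, put $y_u=\sqrt\gamma\,P_{L-K}^{1/2}\,x_{L-u}$ and $\Gamma_N(u,v)=y_u^*y_v$. The ridge identity $y^*(1+YY^*)^{-1}y=\min_f\{\|y-Yf\|^2+\|f\|^2\}$ gives

$$\beta_L=\min_{f\in L^2[0,K]}\Big\{\Big\|y_0-\int_0^Kf(u)\,y_u\,du\Big\|^2+\|f\|^2\Big\}.\tag{19}$$

Condition on $J$ and $\mathcal F_{L-K}$, on the good event and with $\|x_{L-K}\|^2\le CN$. The remaining path is Gaussian, and $\Gamma_N(u,v)$ has variance $O(1/N)$. Its mean differs from the stationary value $\int e^{i\omega(u-v)}g^2\tau(P_{L-K}Q_\omega)\,d\omega/(2\pi)$ by $O(e^{-c(2K-u-v)})$. Lemma 2 now gives

$$\Gamma_N(u,v)=\Gamma(u-v)+O(e^{-c(2K-u-v)})+o_P(1),\qquad\Gamma(u)=\frac{1-\kappa^2}{2\kappa}e^{-\kappa|u|}.$$

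The $o_P(1)$ holds pointwise and in $L^2$ of either or both variables.

Let $f_*(u)=(1-\kappa)e^{-u}$. Direct integration shows that

$$f_*(u)+\int_0^\infty\Gamma(u-v)f_*(v)\,dv=\Gamma(u),\qquad u\ge0 .$$

At $f_*$, the objective in Eq. (19) is therefore $f_*(0)+O(e^{-c'K})+o_P(1)$. The residual $\Gamma_N(\cdot,0)-\Gamma_Nf_*-f_*$ of the normal equation has norm $O(e^{-c'K})+o_P(1)$. Since $1+\Gamma_N\ge1$ as an operator, the objective exceeds its minimum by at most the squared residual. Letting $N\to\infty$ and then $K\to\infty$ gives $\beta_L\to1-\kappa$ in probability.

On the good event, $\beta_t\le\gamma\|x_t\|^2$ is bounded in $L^2$. Its complement is exponentially unlikely, and there Eq. (16) gives $\beta_t\le CN(1+\|\widehat J_t\|)$. Hence $\sup_{t\le L}\mathbb E\beta_t^2\le C$. This gives convergence of $\beta_L$ in $L^1$. Dominated convergence in $t/N$ gives $\mathcal D_L/N\to\Phi$ in $L^1$, completing the proof of Theorem 2. □

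### B.3 PROOF OF COROLLARY 1

Put $\Sigma'=(g^2\ell)^{-1}I+S_L/L$. Then $\tau\log\Sigma'=\mathcal D_L/N-\log(g^2\ell)$, and $\mathbb E\tau(\Sigma'^{-1})=g^2\ell\,\mathcal M_N\le2+o(1)$.

On the good event, $c\le\Sigma\le C$. Wick's formula and the exponential decay of correlations give $\mathbb E[\|\Sigma'-\Sigma\|_2^2\mid J]\le C/\ell+o(1)$ for $\ell\ge1$. For $\delta<c$, write $\log x=\log\max(x,\delta)-\log_+(\delta/x)$. The Hoffman–Wielandt inequality gives

$$|\tau\log\Sigma'-\tau\log\Sigma|\le\delta^{-1}\|\Sigma'-\Sigma\|_2+\delta\,\tau(\Sigma'^{-1}).$$

Let $N\to\infty$, then $\ell\to\infty$, then $\delta\downarrow0$. Thus $\tau\log\Sigma\to\lim_{\ell\to\infty}[\Phi(g,\ell)-\log(g^2\ell)]$. The upper endpoint in Eq. (7) contributes $1+\log(2\ell)+o(1)$, and $\kappa_0=\sqrt\varepsilon$. Substitution gives Eq. (9). □

## C PROOF OF THE POOLING LAW

### C.1 PRESCRIBING THE LEVERAGE OF EACH FREQUENCY

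In this subsection $J=gc$, where $c$ is a standard circular element with trace $\tau$. Its powers are orthonormal, so $\tau(R_\omega)=1/\zeta_\omega$ and $\tau(Q_\omega)=1/(\varepsilon+\omega^2)$. For a bounded, compactly supported weight $w\ge0$, put

$$\mathcal G_w=\Big(1+\int w(\nu)\,Q_\nu\frac{d\nu}{2\pi}\Big)^{-1},\qquad d_w(\omega)=\tau(Q_\omega\mathcal G_w).$$

**Lemma 3.** *Let $\bar u\ge0$ be $C^1$ with compact support, and put $u(\omega)=\varepsilon\bar u(T\omega)$. Eventually along (1), there is a continuous $w\ge0$ with $wd_w=u$. Moreover, locally uniformly in $v$,*

$$\varepsilon\,d_w(v/T)\longrightarrow\frac1{1+\bar u(v)/2}.$$

*Proof.* Set $w_0=0$ and $w_{n+1}=u/d_{w_n}$. Since $w\mapsto d_w$ is decreasing, $w_n$ is increasing. Hence $w_nd_{w_n}\le u$, and

$$1-\tau(\mathcal G_{w_n})=\int w_nd_{w_n}\frac{d\omega}{2\pi}\le\int u\,\frac{d\omega}{2\pi}=O(\varepsilon/T).$$

As $Q_\omega\ge(|\zeta_\omega|+2)^{-2}$, the functions $d_{w_n}$ are bounded below on the support of $u$. So $w_n$ converges to a solution $w=u/d_w$, which is continuous.

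Drop the subscript $w$, and set $y(\omega,\nu)=\tau(R_\omega^*\mathcal GR_\nu)$. Circular integration by parts states that $\tau(\Pi c)=\sum_{\Pi=\Pi_1c^*\Pi_2}\tau(\Pi_1)\tau(\Pi_2)$ for words $\Pi$. It extends in the usual way to the norm-convergent series and the inverse used here. Apply it to $\Pi=R_\omega^*\mathcal GR_\omega$, and use $\zeta_\omega R_\omega=1+gR_\omega c$:

$$\Big(\zeta_\omega-\frac{g^2}{\overline{\zeta_\omega}}\Big)d(\omega)=\tau(R_\omega^*\mathcal G)-g^2\int w(\nu)\,\tau(R_\omega^*\mathcal GR_\nu R_\nu^*)\,\overline{y(\omega,\nu)}\,\frac{d\nu}{2\pi}.$$

The resolvent identity gives

$$\tau(R_\omega^*\mathcal GR_\nu R_\nu^*)=\frac{y(\omega,\nu)-d(\nu)}{i(\omega-\nu)}.$$

The resulting term in $|y|^2$ is purely imaginary. Taking real parts leaves

$$\frac{\varepsilon+\omega^2}{1+\omega^2}\,d(\omega)=\Re\tau(R_\omega^*\mathcal G)+g^2\int u(\nu)\,\frac{\Im y(\omega,\nu)}{\nu-\omega}\,\frac{d\nu}{2\pi}.$$

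The function $y(\omega,\cdot)$ is analytic in the closed lower half-plane and is $O(1/|\nu|)$. Hence $\int\Im y(\omega,\nu)\,d\nu/(\nu-\omega)=-\pi d(\omega)$, and

$$\Big(\frac{\varepsilon+\omega^2}{1+\omega^2}+\frac{g^2u(\omega)}2\Big)d(\omega)=\Re\tau(R_\omega^*\mathcal G)+g^2\int\frac{u(\nu)-u(\omega)}{\nu-\omega}\,\Im y(\omega,\nu)\,\frac{d\nu}{2\pi}.\tag{20}$$

For the first term on the right, Cauchy–Schwarz gives

$$|\tau(R_\omega^*(1-\mathcal G))|^2\le\tau(Q_\omega)\,\tau(1-\mathcal G)=O(1/T).$$

For the second, let $a_j=\tau(R_\omega^*\mathcal Gc^j)$. Bessel's inequality gives $\sum_j|a_j|^2\le d(\omega)\le1/\varepsilon$. The function $y(\omega,\cdot)$ is the Fourier transform of $\mathbf 1_{t\ge0}\sum_je^{-t}(gt)^ja_j/j!$. Jensen's inequality for the Poisson weights and Plancherel's theorem give $\int|y|^2d\nu/(2\pi)\le1/\varepsilon$. The difference quotient of $u$ has squared $L^2$ norm $O(\varepsilon^2T)$. So the integral in Eq. (20) is $O(\sqrt{T\varepsilon})$.

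For $\omega=v/T$ with $v$ bounded, the right side of Eq. (20) thus tends to $1$. On the left, $\omega^2/\varepsilon\to0$ because $T\sqrt\varepsilon\to\infty$. □

### C.2 FROM THE RECORDING TO INDEPENDENT FREQUENCIES

For $\omega\in(2\pi/L)\mathbb Z$, let $\xi_\omega=L^{-1/2}\int_0^Le^{-i\omega t}dB_t$. Integration by parts in Eq. (2) gives

$$L^{-1/2}\int_0^Le^{-i\omega t}x_t\,dt=R_\omega\xi_\omega-L^{-1/2}R_\omega x_L.\tag{21}$$

Over either field, $\mathbb E\xi_\omega\xi_\omega^*=I$. In the complex case the $\xi_\omega$ are independent standard Gaussian vectors.

Fix $(\varepsilon,T)$ and work on the good event. Extending the recording periodically changes $z_t$, in root mean square, by at most $C\sqrt N\int_{u\notin[0,L]}|h((t-u)/T)|\,du$. Its quadratic mean over $t\in[0,L]$ is $o(\sqrt N)$. The boundary terms in Eq. (21) have total squared norm $O_P(N)$. Define

$$\widehat C_m=\frac1L\sum_\omega m(\omega)\,R_\omega\xi_\omega\xi_\omega^*R_\omega^*,\qquad m(\omega)=\varepsilon^2p(T\omega).$$

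For $p=s\psi_h$, Parseval's identity and these two bounds give $\tau|s\varepsilon^2\widehat C/T-\widehat C_m|=o_P(1)$.

We use the following case of Wagner et al. (2012, Theorem 1). Let $\chi_j\sim\mathcal{CN}(0,\Theta_j/N)$, for $1\le j\le n\asymp N$, be independent. Let $\|\Theta_j\|$ and $\|Z\|$ be bounded. Then

$$\tau\Big[Z\Big(1+\sum_j\chi_j\chi_j^*\Big)^{-1}\Big]-\tau(Z\mathcal T)\to0,\qquad\mathcal T=\Big(1+\frac1N\sum_j\frac{\Theta_j}{1+e_j}\Big)^{-1},$$

where $(e_j)$ is the unique nonnegative solution of $e_j=\tau(\Theta_j\mathcal T)$.

First let $p\ge0$ be $C^1$ with compact support. Take $w$ from Lemma 3 with $\bar u=q\circ p$, so that $\sup u<\alpha\varepsilon=\ell$. At finite width, put

$$\mathcal T=\Big(1+\frac1L\sum_\omega w(\omega)Q_\omega\Big)^{-1},\qquad d^N(\omega)=\tau(Q_\omega\mathcal T),\qquad m^N=\frac w{1-wd^N/\ell}.$$

By (I1), polynomial approximation and Riemann sums, $d^N\to d_w$ locally uniformly in probability. For $\Theta_\omega=m^N(\omega)Q_\omega/\ell$, the numbers $e_\omega=m^Nd^N/\ell$ solve the fixed-point equation exactly, with this $\mathcal T$. So, conditionally on $J$, the matrix $\mathcal T$ is the deterministic equivalent of $(1+\widehat C_{m^N})^{-1}$.

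Lemma 3 and Eq. (12) show that $m^N=(1+o_P(1))\,m$ uniformly in the ordered limit. By operator monotonicity, replacing $m^N$ by $m$ changes each of the next two traces by a factor $1+o_P(1)$. Take $Z=I$ and $Z=C_{T,h}$, using $\varepsilon d_w\le1$ for dominated convergence:

$$\frac T\varepsilon\,\tau\big[\widehat C_m(1+\widehat C_m)^{-1}\big]\to\int q(p(v))\frac{dv}{2\pi},\qquad\varepsilon\,\tau\big[C_{T,h}(1+\widehat C_m)^{-1}\big]\to\int\frac{\psi_h(v)}{1+q(p(v))/2}\,\frac{dv}{2\pi}.\tag{22}$$

### C.3 GENERAL KERNELS AND IDENTIFICATION

For two profiles $p,p'$, the resolvent identity gives

$$\tau\big|(1+\widehat C_m)^{-1}-(1+\widehat C_{m'})^{-1}\big|\le\tau(\widehat C_{|m-m'|})\le\frac\varepsilon T\|p-p'\|_1+o_P(1).$$

This difference of resolvents has norm at most one, so its squared $\|\cdot\|_2$ norm obeys the same bound. In the circular limit, $\|\Sigma\|\le C\varepsilon^{-2}$ (Feng, 2026, Lemma 2.7). Since $C_{T,h}\le T\|\psi_h\|_\infty\Sigma$ and $\tau(C_{T,h})\le1/\varepsilon$, we get $\|C_{T,h}\|_2^2\le CT\varepsilon^{-3}$.

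The two left sides of Eq. (22) therefore change by $O(\|p-p'\|_1)$ and $O(\|p-p'\|_1^{1/2})$. The right sides are also continuous in $L^1$. So Eq. (22) holds for $p=s\psi_h$.

Both $\varepsilon\tau(\widehat C)$ and $\varepsilon\tau(C_{T,h})$ tend to $1$. The second limit in Eq. (22) is then Eq. (11), and the first becomes

$$\int\frac{\widehat\rho(dy)}{1+sy}\longrightarrow\mathbb E\,\frac{q(sW_h)}{sW_h}.$$

Put $f=s\,\mathbb E(1+sM_r/2)^{-1}$. The Marchenko–Pastur equation reads $2/s=2/f-r/(1+f/2)$. For $r=1+2/\alpha$ this is Eq. (12), so $f=q(s)$. The limiting transform is therefore $\mathbb E(1+sY_{h,\alpha})^{-1}$. Convergence for every $s>0$ implies weak convergence, proving Theorem 3. □

## D PROOF FOR THE CRITICAL WINDOW

We split $\mathcal D_L=\sum_j\log(1+s_j)$ at the number $k$ of unstable eigenvalues.

**The unstable modes.** By (I3), these eigenvalues lie in a cap of width $O(N^{-2/5})$ and height $O(N^{-1/5})$. Both scales exceed the grid mesh. Hence $k=O(N^{2/5})$ whp, and in probability

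$$\sum_{i\in\mathcal I}\Re\lambda_i\longrightarrow\frac1\pi\int_0^\theta2u\sqrt{2(\theta-u)}\,du=\frac{8\sqrt2}{15\pi}\theta^{5/2}.$$

By (I2), the interaction term in Eq. (17) is $O(k^2\log N)=o(N)$. So $L^{-1}\sum_{j\le k}\log(1+s_j)$ converges to the last term of Eq. (13).

**Removing a small rank.** Let $n=\lfloor N^{1/4}\rfloor$ and $\omega_1=N^{-1/10}$. By (I2) and (I3), $\|J^j\|\le N^C(1+CN^{-2/5})^j$. For $|\omega|\ge\omega_1$ we have $|\zeta_\omega|\ge1+N^{-1/5}/3$, and therefore

$$\Big\|R_\omega-\sum_{j\le n}\zeta_\omega^{-j-1}J^j\Big\|\le\frac{e^{-cN^{1/20}}}{|\zeta_\omega|}.\tag{23}$$

Split $x_L$ along the stable and unstable invariant subspaces. The resolvents keep the unstable part in a space of dimension $k$. The stable part has norm at most $N^C$ whp. By Eq. (23), its images lie in one Krylov space of dimension at most $n+1$, up to a superpolynomially small error. There are also only $O(N^{9/10})$ frequencies with $|\omega|<\omega_1$.

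Let $X_\eta$ be the matrix with columns $\sqrt\gamma\,R_\omega\xi_\omega\mathbf 1_{|\omega|\ge\eta}$, and put $\Lambda_\eta=N^{-1}\log\det(1+X_\eta X_\eta^*)$. By Eq. (21), in the Fourier basis $\sqrt\gamma X$ differs from $X_{\omega_1}$ by a matrix of rank $O(N^{9/10})$ plus a superpolynomially small one. Whp $\|X_{\omega_1}\|\le N^C$, and $s_{k+1}\le N^C$ by Lemma 1. Interlacing gives

$$\frac1N\sum_{j>k}\log(1+s_j)=\Lambda_{\omega_1}+o_P(1).\tag{24}$$

**Low frequencies.** Reduce $G$ to Hessenberg form by Householder reflections that fix $e_1$. The entries on and above the diagonal remain independent Gaussians of variance $1/N$. The subdiagonal entries are norms of vectors of fewer than $N$ such Gaussians. With probability $1-e^{-N^c}$, the leading $(n+1)\times(n+1)$ block therefore has norm at most $1+N^{-1/3}$. This block determines $\|G^je_1\|$ for $j\le n$, so these norms are at most $2$.

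A union bound over basis vectors gives $\|G^j\|_2\le2$ for all $j\le n$, whp. Equation (23) then yields $\|R_\omega\|_2\le C\omega^{-2}$ for $\omega_1\le|\omega|\le1$. Adding a column $v$ raises the log-determinant by at most $\log(1+\|v\|^2)$. By Jensen's inequality, for fixed small $\eta$, whp

$$0\le\mathbb E[\Lambda_{\omega_1}-\Lambda_\eta\mid G]\le\frac1N\sum_{\omega_1\le|\omega|<\eta}\log(1+C\omega^{-4})\le C\eta\log(1/\eta).\tag{25}$$

Equations (24) and (25) also hold at any fixed gain $g'<1$, with $k=0$ and the same constant in Eq. (25).

**High frequencies.** Couple the gains $g_N$ and $g'$ through the same $G$ and $B$. By (I1), whp $\|R_\omega\|\le C_\eta/|\zeta_\omega|$ for all $|\omega|\ge\eta$ and all gains close enough to $1$. By the resolvent identity, the two versions of $X_\eta$ differ by at most $C_\eta|g_N-g'|\sqrt N$ in Frobenius norm, whp. The map $X\mapsto\log\det(1+XX^*)$ is $\sqrt N$-Lipschitz in that norm. So the two versions of $\Lambda_\eta$ differ by at most $C_\eta|g_N-g'|$.

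At gain $g'$, Theorem 2 and Eq. (24) give $\Lambda_{\omega_1}\to\Phi(g',\ell)$. Let $N\to\infty$, then $g'\uparrow1$, then $\eta\downarrow0$, using Eq. (25) and Markov's inequality at both gains. The left side of Eq. (24) at gain $g_N$ converges in probability to $\Phi(1,\ell)$. Dividing by $\ell$ and adding the unstable contribution proves Theorem 4. □
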